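# Task-Wise Generalization Bounds for Multi-Task Learning without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Tao, Song and Maybank proposed that tasks with similar features regularize one another in multi-task learning (MTL), so that each individual task generalizes fast. Their proof needs linear predictors and a strongly convex loss. We show that, for arbitrary hypothesis classes and bounded losses, the sampling noise of the other tasks can produce this effect by itself.

Suppose that one task can be reconstructed from the others in a variance sense, and that the others together hold sufficiently many more examples. We bound the generalization gap on that task for every minimizer of the joint empirical risk. The bound involves the uniform *average* gap of the other tasks, the complexity of the task's private parameters, and a fast-rate term.

For example, let $T+1$ tasks, with $n$ independent examples each, share a feature distribution and a classifier from a class of VC-dimension $d$. Their labels may be unrelated. With probability $1-\delta$, the gap on any given task is
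$$\mathcal O\Big(\sqrt{\tfrac{d}{nT}}+\tfrac dn\log\big(e+\tfrac nd\big)+\sqrt{\tfrac{\log(2/\delta)}{n}}\Big),$$
whereas uniform convergence gives $\sqrt{d/n}$. The dependence on $d$, $n$ and $T$ is optimal up to the logarithm. For dominated feature distributions and noisy auxiliary labels, we also treat shared nonlinear representations, with a bound governed by the leverage of the learned head.

## 1 Introduction

The classical theory of MTL controls the difference between test error and training error on average over the tasks (Baxter, 2000; Ando & Zhang, 2005; Maurer, 2006; Maurer et al., 2016). With $T$ tasks of $n$ examples, a shared component of dimension $d$ contributes about $\sqrt{d/(nT)}$ to this average. A user, however, usually cares about one task. Uniform convergence on that task gives only $\sqrt{d/n}$, as if the other tasks were absent.

Liu, Tao, Song and Maybank (2017) addressed this difficulty by viewing the other tasks as a regularizer. They assumed that the feature vectors of the focused task can be reconstructed from those of the other tasks. For linear predictors and a strongly convex loss, with the task-specific parameters held fixed, they deduced uniform stability of order $\mathcal O(1/n)$. The labels of the other tasks play no role in their argument.

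It is natural to ask whether this is a property of joint training or only a property of convexity. Uniform stability cannot settle the question. For instance, a deterministic classifier that depends on its training sample at all has uniform stability $1$ under the zero-one loss.

We show that convexity is unnecessary, for the following reason. Resampling a small fraction of the other tasks' examples leaves the distribution of the minimum training loss unchanged. If the set of near-minimizers were rich, one of its members would fit the fresh examples unusually well, and the minimum would decrease. Hence the near-minimizers form a set of low complexity, and the focused task has little room to overfit.

Our results concern the generalization gap of exact or approximate global minimizers. They say that the training error of the focused task is reliable. They do not say that this error is small, which would require a relation among the labels.

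### 1.1 Related Work

The closest work is that of Liu, Tao, Song and Maybank (2017), from which we take the question and the idea of a reconstruction assumption. Their theorem uses curvature and allows deterministic auxiliary data. Ours uses randomness in the auxiliary data and no curvature. Neither contains the other.

Other guarantees for individual tasks use additional structure. Ben-David and Schuller (2003) relate the tasks by a known family of transformations. Duan and Wang (2023) use strong convexity, and Kim (2026) studies linear regression. Tripuraneni et al. (2020) and Du et al. (2021) assume a common true representation, which is frozen before the target task is fitted. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) establish limits on adaptation for the excess risk, which is a different quantity from ours.

Generalization bounds for uniformly stable algorithms are now sharp (Bousquet & Elisseeff, 2002; Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026). Every VC class also has a specially designed stable randomized learner (Dagan & Feldman, 2020). These results do not cover ordinary empirical risk minimization over a general class. Bounds for data-dependent hypothesis sets (Liu, Lugosi, Neu & Tao, 2017; Foster et al., 2019) likewise rest on stability assumptions.

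Our proofs use three earlier ideas:

- Chatterjee, Dembo and Ding (2013) studied high level sets of a centered Gaussian field by mixing it with an independent copy; see also Ding et al. (2015). Our resampling step is a non-Gaussian counterpart.
- Our comparison lemma uses the soft-max interpolation of Chatterjee (2005).
- Our treatment of private parameters follows the use of majorizing measures in Maurer's chain rule (Maurer, 2016).

### 1.2 Main Contributions

1. For independent examples, bounded losses and any data-independent penalty, we bound the Gaussian width of every finite set of near-minimizers of the empirical risk (Theorem 1).
2. Under a reconstruction assumption, and with enough auxiliary examples, we convert uniform bounds on the average gap into bounds on the gap of one task (Theorem 2).
3. For a shared classifier and a common feature distribution, we determine the worst-case gap of one task up to a logarithm, with no assumption on the labels (Propositions 1 and 3). For noisy auxiliary labels, we also cover additive models and shared representations (Proposition 2).

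Section 2 fixes the setting, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

Task $0$ is the focused task. Its examples $z_{0,1},\dots,z_{0,n}$ have distribution $P_0$. The auxiliary tasks $1,\dots,T$ have $N$ examples in total, denoted by $S=(z_1,\dots,z_N)$. All examples are independent, but the auxiliary ones need not be identically distributed.

A joint hypothesis $h\in\mathcal H$ specifies a predictor $h_t$ for every task. Its losses on the focused task and on the $i$-th auxiliary example are $f_0(h,z)\in[0,1]$ and $f_i(h,z_i)\in[0,1]$. We take $\mathcal H$ to be countable to avoid measurability questions. The training objective is
$$J(h)=\sum_{l=1}^n f_0(h,z_{0,l})+\sum_{i=1}^N f_i(h,z_i)+\Omega(h),\tag{1}$$
where $\Omega\ge0$ is any data-independent penalty, possibly zero. We call $\hat h$ a *$\xi$-minimizer* if $J(\hat h)\le\inf J+\xi$, and a *minimizer* if $\xi=0$.

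We wish to bound
$$\operatorname{gap}(h)=E_{z\sim P_0}f_0(h,z)-\frac1n\sum_{l=1}^nf_0(h,z_{0,l}).$$
The usual average analyses bound
$$\gamma=E\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^N\big(Ef_i(h,z_i)-f_i(h,z_i)\big).$$
This number is nonnegative and is at most twice the Rademacher complexity of the auxiliary losses. Throughout, $C$ denotes a universal constant that may change between occurrences.

**Definition 1 (Auxiliary distance and width)** *Let*
$$\sigma^2(h,h')=\frac1N\sum_{i=1}^N\operatorname{Var}\big(f_i(h,z_i)-f_i(h',z_i)\big).$$
*For a nonempty finite set $A\subset\mathcal H$, let $w(A)=E\max_{h\in A}g_h$, where $g$ is a centered Gaussian vector with $E(g_h-g_{h'})^2=\sigma^2(h,h')$.*

**Definition 2 (Discretization)** *Let $\kappa\ge1$. A $(\kappa,\psi)$-partition is a data-independent partition of $\mathcal H$ into at most $e^\kappa$ cells such that*
$$E\sup_{h,h'\text{ in the same cell}}|\operatorname{gap}(h)-\operatorname{gap}(h')|\le\psi .$$

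Only the focused loss enters Definition 2. The private parameters of the other tasks need not be discretized.

A function class has *entropy dimension* $d\ge1$ if its $L_2(Q)$ covering number at radius $s$ is at most $(2/s)^d$ for every distribution $Q$ and every $s\in(0,1]$. A $[-1,1]$-valued class of VC-dimension or pseudo-dimension $d$ has entropy dimension $Cd$ (Haussler, 1995). We write
$$\tau_n(d)=\frac dn\log\Big(e+\frac nd\Big).$$
If the focused loss class has entropy dimension $d$, there is a partition with $\kappa/n+\psi\le C\tau_n(d)$; see Section 4.1.

## 3 Main Results

We measure functions of a focused example in one of two seminorms, indexed by $b\in\{0,1\}$:

- If $b=1$, then $\|f\|$ is the standard deviation of $f$ under $P_0$.
- If $b=0$, then $\|f\|$ is the sub-Gaussian norm $\|f-Ef\|_{\psi_2}$ under $P_0$.

**Assumption 1 (Reconstruction)** *There are numbers $r\ge1$ and $\epsilon,D\ge0$, and data-independent sets $F_h$ of $[0,1]$-valued functions, with the following properties.*

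*(i) For all $h,h'\in\mathcal H$, some $f\in F_{h'}$ satisfies*
$$\|f_0(h,\cdot)-f\|\le r\,\sigma(h,h')+\epsilon .$$

*(ii) For each integer $s\ge0$, every $F_h$ contains an $e_s$-net of at most $2^{2^s}$ elements, where $\sum_{s\ge0}2^{s/2}e_s\le D$.*

The set $F_h$ contains the losses obtainable by changing only the private parameters of task $0$. For $k$ private parameters, $D$ is typically of order $\sqrt k$.

**Remark 1** If a feature vector satisfies $x=\sum_i\alpha_ib_i$ with $\|\alpha\|_2\le r$, then
$$|\langle h-h',x\rangle|\le r\Big(\sum_i\langle h-h',b_i\rangle^2\Big)^{1/2}.$$
This is how Liu, Tao, Song and Maybank use reconstruction: a change that matters to the focused task is visible to the other tasks. Assumption 1 expresses this property without linearity, and measures visibility by variance.

### 3.1 The Other Tasks as a Regularizer

The first theorem does not need Assumption 1.

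**Theorem 1 (Main result one)** *Let $\Omega'\ge0$ be any data-independent function on $\mathcal H$, and put*
$$U(h)=\sum_{i=1}^Nf_i(h,z_i)+\Omega'(h),\qquad \mathcal N(u)=\{h:U(h)\le\inf U+u\}.$$
*Fix $0<m\le N$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $u\ge0$ and all nonempty finite $A\subset\mathcal N(u)$,*
$$w(A)\le C\left(\frac{u+\log|A|}{\sqrt m}+\sqrt m\,\gamma+\sqrt{\log(2/\delta)}\right).\tag{2}$$

**Remark 2** Fix $u$ and consider sets with $\log|A|\le\kappa$. Let $\Gamma=\gamma+(u+\kappa)/N$ and choose $m=(u+\kappa)/\Gamma$. Then (2) becomes
$$w(A)\le C\big(\sqrt{(u+\kappa)\Gamma}+\sqrt{\log(2/\delta)}\big).$$
Growth like $\sqrt u$ is what one finds for the sublevel sets of a quadratic regularizer. Here it holds even if the population objective is constant.

### 3.2 Generalization Bounds for the Focused Task

**Theorem 2 (Main result two)** *There is a universal constant $C$ with the following property. Let Assumption 1 hold, let $N\ge Cr^2n$, and let $\mathcal H$ have a $(\kappa,\psi)$-partition. Fix $\xi\ge0$ and $\delta\in(0,1)$, and put $\Gamma=\gamma+(\kappa+\xi)/N$. With probability at least $1-\delta$, every $\xi$-minimizer of (1) satisfies*
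$$|\operatorname{gap}(\hat h)|\le C\left(r^2\Gamma+r\sqrt{\frac{\Gamma(\kappa+\xi)}n}+\frac{b\kappa}n+\psi+\frac{D+\epsilon\sqrt\kappa+r\sqrt{\log(2/\delta)}}{\sqrt n}\right).\tag{3}$$
*In particular, for $\xi=0$,*
$$|\operatorname{gap}(\hat h)|\le C\left(r^2\gamma+\frac\kappa n+\psi+\epsilon^2+\frac{D+r\sqrt{\log(2/\delta)}}{\sqrt n}\right).\tag{4}$$

**Remark 3** Uniform convergence would give a term $\sqrt{\kappa/n}$. In (4) it is replaced by $\kappa/n$ and the average bound $r^2\gamma$. If the hypotheses hold for each task in turn, replacing $\delta$ by $\delta/(T+1)$ gives the bounds for all tasks simultaneously.

We now take examples $z=(x,y)$ with $y\in\{-1,+1\}$, and write $\mu_t$ for the feature distribution of task $t$.

**Proposition 1 (Arbitrary labels)** *Let all tasks use one classifier from a class of VC-dimension $d\ge1$, with the zero-one loss. Suppose that $\mu_0\le K\mu_t$ for every $t$. For any label distributions, with probability at least $1-\delta$, every minimizer of (1) satisfies*
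$$|\operatorname{gap}(\hat h)|\le C\left(K\sqrt{\frac dN}+\tau_n(d)+\sqrt{\frac{K\log(2/\delta)}n}\right).$$

**Remark 4** Fix $K$ and $\delta$, and suppose that auxiliary data are plentiful. A gap of $a$ then needs only $\tilde{\mathcal O}(d/a+1/a^2)$ focused examples. Empirical risk minimization on the focused task alone needs order $d/a^2$ in the worst case.

The next result allows the tasks to have different predictors.

**Proposition 2 (Private parameters)** *Assume the following.*

- *Every task has $n$ examples, and all predictors take values in $[-1,1]$.*
- *The predictors $h_0$ form a class of entropy dimension $d$.*
- *The loss $\ell(y,a)\in[0,1]$ is $L$-Lipschitz in $a$, and $\ell(-1,a)-\ell(1,a)=ca$ for some $c>0$.*
- *For each $t\ge1$, we have $\mu_0\le K\mu_t$ and $\operatorname{Var}(y\mid x)\ge v>0$ in task $t$.*

*Consider either of two models.*

*(a) $h_t=\theta+w_t$, where $\theta$ ranges over any set of functions and the $w_t$ lie in a fixed $k$-dimensional function space. Put $\rho=1$.*

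*(b) $h_t=\langle a_t,\phi(\cdot)\rangle$, where $\phi$ ranges over any set of maps into $\mathbb R^k$. Fix $\rho\ge1$, and consider only minimizers for which $\hat h_0=\sum_{t\ge1}\alpha_t\hat h_t$ with some $\|\alpha\|_2^2\le\rho/T$.*

*There is $C'=C'(L,c,v,K)$ such that, if $T\ge C'\rho$, then with probability at least $1-\delta$ every such minimizer satisfies*
$$|\operatorname{gap}(\hat h)|\le C'\left(\rho\gamma+\tau_n(d)+\sqrt{\frac{\rho\,(k+\log(2/\delta))}n}\right).\tag{5}$$

*Suppose in addition that $\|u\|_{\psi_2(\mu_0)}\le K\|u\|_{L_2(\mu_0)}$ for every $u$ in the linear span of all the predictors. Then the same statement holds with $\rho\gamma+\tau_n(d)$ replaced by $\rho\Gamma+\sqrt{\rho\Gamma\kappa/n}$, where $\kappa=d\log(4d)$ and $\Gamma=\gamma+\kappa/(nT)$.*

**Remark 5** After scaling, the squared, hinge and logistic losses all qualify. The model need not be well specified, and the focused labels are arbitrary.

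The condition in (b) can be checked after training. A learned head with leverage score $\lambda<1$ is a combination of the other heads with $\|\alpha\|_2^2=\lambda/(1-\lambda)$. The scores sum to at most $k$. Hence, for $\rho\le T$, at most $2kT/\rho$ tasks fail the condition.

**Remark 6** The additional hypothesis holds for linear predictors with sub-Gaussian features. For a fully shared predictor, that is, model (a) with $k=0$, we have $\gamma\le C'\sqrt{d/(nT)}$. The second bound then tends to $C'\sqrt{\log(2/\delta)/n}$ as $T\to\infty$, even when $d$ is much larger than $n$.

Without such a tail condition, a term of order $d/n$ remains however many tasks are added.

**Proposition 3 (Lower bound)** *Let $1\le d\le n$ and $N\ge1$. There is a problem as in Proposition 1, with $K=1$ and $\Omega=0$, and a minimizer $\hat h$ such that*
$$E|\operatorname{gap}(\hat h)|\ge\frac18\left(\sqrt{\frac d{N+n}}+\frac dn\right).$$

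## 4 Proof

### 4.1 Used Tools

We use four published results.

**Bounded differences (McDiarmid, 1989).** Let $V$ be a function of $p$ independent variables that changes by at most $1$ when one variable is replaced. Then $Ee^{\lambda(V-EV)}\le e^{\lambda^2p/8}$ for all real $\lambda$. Consequently $\Pr\{V-EV>t\}\le e^{-2t^2/p}$.

**Majorizing measures (Talagrand, 2014, Chapter 2).** Every nonempty finite $A\subset\mathcal H$ has nonempty subsets $A_s$, with $|A_s|\le2^{2^s}$, such that
$$\max_{h\in A}\sum_{s\ge0}2^{s/2}\sigma(h,A_s)\le Cw(A).\tag{6}$$

**Dudley's bound (van der Vaart & Wellner, 1996, Corollary 2.2.8).** For a separable process with sub-Gaussian increments, the expected oscillation over pairs at distance at most $a$ is at most $C\int_0^a\sqrt{\log M(s)}\,ds$, where $M(s)$ is the packing number. With symmetrization, this bounds by $C\sqrt{d/p}$ the expected uniform deviation of a $[-1,1]$-valued class of entropy dimension $d$ on $p$ independent examples.

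**A local maximal inequality (Giné & Guillou, 2001, Proposition 2.1).** Let a $[-1,1]$-valued class have entropy dimension $d$ and satisfy $Ef^2\le a^2\le1$. Its expected uniform deviation on $n$ i.i.d. examples is at most
$$C\left(a\sqrt{\frac{d\log(e/a)}n}+\frac{d\log(e/a)}n\right).$$

The last inequality gives the partition announced in Section 2. If $4d\le n$, cover the focused loss class at radius $\sqrt{d/n}$, and apply the inequality to differences within cells. These differences have entropy dimension $Cd$, so
$$\kappa/n+\psi\le C\tau_n(d).\tag{7}$$
If $4d>n$, a single cell already gives (7).

We also need two lemmas. The first bounds a one-sided maximum from below. It assumes no symmetry of the summands, which is why we can allow arbitrary labels.

**Lemma 1** *Let $\zeta_1,\dots,\zeta_N$ be independent centered random vectors indexed by a finite set $A$, with $\|\zeta_i\|_\infty\le2$. Put $Z=\sum_i\zeta_i$. Let $G$ be a centered Gaussian vector with $E(G_a-G_{a'})^2\le E(Z_a-Z_{a'})^2$ for all $a,a'$. Then*
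$$E\max_aG_a\le\log|A|+\big(1+\tfrac12e^8\big)E\max_aZ_a .$$

*Proof.* Let $\varphi(v)=\log\sum_ae^{v_a}$, and let $p(v)=\nabla\varphi(v)$, which is a probability vector. Put
$$V_v(x)=\min_{t\in\mathbb R}\sum_ap_a(v)(x_a-t)^2=\frac12\sum_{a,a'}p_a(v)p_{a'}(v)(x_a-x_{a'})^2 .$$
This is the Hessian form of $\varphi$ at $v$. If $\|v-v'\|_\infty\le2$, then $p_a(v')\ge e^{-4}p_a(v)$ for all $a$. Therefore
$$V_{v'}(x)\ge e^{-4}V_v(x).\tag{8}$$

Let $\zeta_i'$ be independent copies of the $\zeta_i$. Define
$$Q(v)=\sum_iEV_v(\zeta_i')=\frac12\sum_{a,a'}p_a(v)p_{a'}(v)E(Z_a-Z_{a'})^2 .$$
Fix $v$, and write $Y_i=v+Z-\zeta_i$. Since $\zeta_i$ is centered and independent of $Y_i$, we have $E\langle p(Y_i),\zeta_i\rangle=0$. Using (8) twice,
$$\begin{aligned}
E\max_aZ_a&\ge E\langle p(v+Z),Z\rangle=\sum_iE\langle p(Y_i+\zeta_i)-p(Y_i),\zeta_i\rangle\\
&=\sum_iE\int_0^1V_{Y_i+s\zeta_i}(\zeta_i)\,ds\\
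&\ge e^{-4}\sum_iEV_{Y_i}(\zeta_i)=e^{-4}\sum_iEV_{Y_i}(\zeta_i')\\
&\ge e^{-8}EQ(v+Z).
\end{aligned}\tag{9}$$

Take $G$ independent of $Z$. For $0<s\le1$, Gaussian integration by parts and the hypothesis on the increments give
$$\frac d{ds}E\varphi(Z+\sqrt sG)\le\frac12EQ(Z+\sqrt sG)\le\frac{e^8}2E\max_aZ_a .$$
The last step is (9), applied conditionally on $G$. Now integrate over $s$. By Jensen's inequality, $E\max_aG_a\le E\varphi(Z+G)$. Also $\varphi(Z)\le\max_aZ_a+\log|A|$. The lemma follows. □

For a function $f$ of a focused example, write $X_0(f)=\sum_l(Ef-f(z_{0,l}))$. The second lemma is the usual chaining estimate.

**Lemma 2** *Let $B_0,\dots,B_j$ be nonempty sets of $[0,1]$-valued functions with $|B_s|\le2^{2^{s+1}}$. Then*
$$E\max_{f\in B_j}|X_0(f)|\le C\Big(\sqrt n+\sqrt n\max_{f\in B_j}\sum_{s<j}2^{s/2}\operatorname{dist}(f,B_s)+b2^j\Big),$$
*where distances are measured in $\|\cdot\|$.*

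*Proof.* Bernstein's inequality when $b=1$, and the sub-Gaussian tail bound when $b=0$, give
$$\Pr\big\{|X_0(f-f')|>C(\sqrt{nx}\,\|f-f'\|+bx)\big\}\le2e^{-x}.$$
For $y\ge1$, apply this with $x=y2^{s+2}$ to every pair in $B_s\times B_{s-1}$, for $1\le s\le j$. There are at most $2^{2^{s+2}}$ pairs at level $s$. Hence the total failure probability is at most $Ce^{-y}$.

Let $\pi_sf$ be a nearest point to $f$ in $B_s$, with $\pi_jf=f$. Sum the increments $\pi_sf-\pi_{s-1}f$, using
$$\|\pi_sf-\pi_{s-1}f\|\le\operatorname{dist}(f,B_s)+\operatorname{dist}(f,B_{s-1}),$$
and integrate the tail in $y$. The at most four functions in $B_0$ contribute $C\sqrt n$. □

### 4.2 Proof of Theorem 1

Put $q=m/N$, and let $\eta_1,\dots,\eta_N$ be independent Bernoulli variables with mean $q$. Let $I=\{i:\eta_i=1\}$. Form $S^I$ by replacing $z_i$ with an independent copy $z_i'$ for every $i\in I$. Define
$$V(S)=\inf_hU(h),\qquad X(h)=\sum_i\big(Ef_i(h,z_i)-f_i(h,z_i)\big),$$
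$$R(S)=V(S)-E[V(S^I)\mid S].$$

*Step 1: resampling rarely lowers the minimum by much.* For a fixed set $I$, put
$$R_I=V(S)-E[V(S)\mid z_i,\ i\notin I].$$
Then $R=\sum_I\Pr(I)R_I$ and $R_\emptyset=0$. The function $V$ has bounded differences. Conditioning on the examples outside $I$ therefore gives $Ee^{\lambda R_I}\le e^{\lambda^2|I|/8}$.

Let $a=E\sqrt{|I|}\le\sqrt m$ and $\omega_I=\Pr(I)\sqrt{|I|}/a$. The weights $\omega_I$ sum to one. By convexity,
$$Ee^{\lambda R}\le\sum_{I\ne\emptyset}\omega_I\,E\exp\Big(\frac{\lambda aR_I}{\sqrt{|I|}}\Big)\le e^{\lambda^2m/8}.$$
We also apply bounded differences to $\sup_hX(h)$, whose mean is $N\gamma$. Since $q\sqrt N\le\sqrt m$, with probability at least $1-\delta$,
$$R(S)+q\sup_hX(h)\le m\gamma+\sqrt{2m\log(2/\delta)}.\tag{10}$$
Fix a sample $S$ that satisfies (10). The rest of the proof is conditional on $S$, so $u$ and $A$ may depend on it.

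*Step 2: near-minimizers cannot fit the fresh noise.* Define
$$\zeta_i(h)=q\big(Ef_i(h,z_i')-f_i(h,z_i)\big)-\eta_i\big(f_i(h,z_i')-f_i(h,z_i)\big),$$
and let $Z=\sum_i\zeta_i$. The $\zeta_i$ are independent, centered and bounded by $2$.

The objective $U$ computed on $S^I$ equals $U(h)+qX(h)-Z(h)$. For $A\subset\mathcal N(u)$, it follows that
$$V(S^I)\le V(S)+u+q\sup_hX(h)-\max_{h\in A}Z(h).$$
Taking expectations and using (10), we get
$$E\max_{h\in A}Z(h)\le u+m\gamma+\sqrt{2m\log(2/\delta)}.\tag{11}$$

*Step 3: comparison with the Gaussian width.* By the law of total variance, conditioning on $\eta_i$,
$$E\big(\zeta_i(h)-\zeta_i(h')\big)^2\ge q\operatorname{Var}\big(f_i(h,z_i')-f_i(h',z_i')\big).$$
Summing over $i$ gives $E(Z(h)-Z(h'))^2\ge m\sigma^2(h,h')$. Lemma 1, with $G=\sqrt m\,g$, now yields
$$\sqrt m\,w(A)\le\log|A|+C\,E\max_{h\in A}Z(h).$$
Together with (11), this proves (2). □

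### 4.3 Proof of Theorem 2

Write $X_0(h)=n\operatorname{gap}(h)$. Apply Theorem 1 with confidence parameter $\delta/2$ and penalty
$$\Omega'(h)=\Omega(h)+nE_{z\sim P_0}f_0(h,z).$$
A deterministic value of $m$ will be chosen in Step 2. With this penalty,
$$J(h)=U(h)-X_0(h),$$
and $U$ does not depend on the focused sample. Fix auxiliary data for which (2) holds. All probabilities below refer to the focused sample.

*Step 1: deviations on one sublevel set.* Let $u>0$. From each cell that meets $\mathcal N(u)$, choose one element of $\mathcal N(u)$. Call the resulting set $A$. Then $\log|A|\le\kappa$, and
$$E\sup_{\mathcal N(u)}|X_0|\le E\max_A|X_0|+n\psi.$$

Take sets $A_s$ as in (6). Let $j$ be the least integer with $2^j\ge\kappa$. For $s<j$, let $B_s$ be the union, over $h'\in A_s$, of the $e_s$-nets of $F_{h'}$. Let $B_j=\{f_0(h,\cdot):h\in A\}$. Then $|B_s|\le2^{2^{s+1}}$ for all $s\le j$.

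For $h\in A$ and $s<j$, Assumption 1 gives
$$\operatorname{dist}(f_0(h,\cdot),B_s)\le r\sigma(h,A_s)+\epsilon+e_s .$$
Since $2^j\le2\kappa$, Lemma 2 and (6) imply
$$E\max_A|X_0|\le C\Big(\sqrt n\big(1+rw(A)+D+\epsilon\sqrt\kappa\big)+b\kappa\Big).$$
Now substitute (2). For a universal $C_1\ge2$ and all $u>0$, we obtain
$$E\sup_{\mathcal N(u)}|X_0|\le\beta u+\Lambda,\tag{12}$$
where $\beta=C_1r\sqrt{n/m}$ and
$$\Lambda=\beta\kappa+C_1\Big(r\sqrt{nm}\,\gamma+r\sqrt{n\log(2/\delta)}+\sqrt n(D+\epsilon\sqrt\kappa)+b\kappa+n\psi\Big).$$

*Step 2: deviations on the whole class.* Choose
$$m=\max\Big\{64C_1^2r^2n,\ \frac{\kappa+\xi}\Gamma\Big\}.$$
The hypothesis on $N$ and the definition of $\Gamma$ ensure that $m\le N$. Moreover, $\beta\le1/8$.

For integers $k\ge0$, put $u_k=2^k\Lambda/\beta$. By (12), bounded differences and $\Lambda^2\ge4n\log(2/\delta)$,
$$\Pr\Big\{\sup_{\mathcal N(u_k)}|X_0|>\Lambda+2\beta u_k\Big\}\le e^{-2\cdot4^k\Lambda^2/n}\le(\delta/2)^{8\cdot4^k}.$$
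These probabilities sum to at most $\delta/2$. Suppose that none of the events occurs.

Let $\Delta(h)=U(h)-\inf U$. The least $k$ with $\Delta(h)\le u_k$ satisfies $u_k\le\Lambda/\beta+2\Delta(h)$. Hence
$$|X_0(h)|\le3\Lambda+4\beta\Delta(h)\qquad\text{for all }h\in\mathcal H.\tag{13}$$

*Step 3: locating the minimizer.* For every $h$, a $\xi$-minimizer satisfies
$$\Delta(\hat h)-X_0(\hat h)\le\Delta(h)-X_0(h)+\xi .$$
Let $\Delta(h)\to0$, and apply (13) to both $h$ and $\hat h$. Since $4\beta\le1/2$,
$$\Delta(\hat h)\le6\Lambda+\xi+\tfrac12\Delta(\hat h).$$
Thus $\Delta(\hat h)\le12\Lambda+2\xi$. Applying (13) again gives
$$|X_0(\hat h)|\le9\Lambda+8\beta\xi .$$

By the choice of $m$,
$$\beta(\kappa+\xi)\le C_1r\sqrt{n\Gamma(\kappa+\xi)},\qquad r\sqrt{nm}\,\gamma\le8C_1r^2n\Gamma+r\sqrt{n\Gamma(\kappa+\xi)}.$$
Dividing by $n$ proves (3). To obtain (4), use
$$\frac{r^2\kappa}N\le\frac\kappa n,\qquad r\sqrt{\frac{\Gamma\kappa}n}\le r^2\Gamma+\frac\kappa n,\qquad\epsilon\sqrt{\frac\kappa n}\le\epsilon^2+\frac\kappa n.\qquad\square$$

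### 4.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For two classifiers $h,h'$, let $p_t=\mu_t\{h\ne h'\}$. Their loss difference has absolute value $1$ where they disagree, and is $0$ elsewhere. Whatever the labels, its variance in task $t$ is therefore at least
$$p_t-p_t^2\ge\frac12\min\{p_t,1-p_t\}\ge\frac1{2K}\min\{p_0,1-p_0\}.$$

Let $F_{h'}$ consist of the losses of $h'$ and $-h'$. Their squared $L_2(P_0)$ distances from the loss of $h$ are $p_0$ and $1-p_0$. Hence Assumption 1 holds with $b=1$, $r^2=2K$ and $\epsilon=D=0$.

Dudley's bound gives $\gamma\le C\sqrt{d/N}$. If $N\ge Cr^2n$, the claim follows from (4) and (7). Otherwise $\sqrt{d/n}\le CK\sqrt{d/N}$, and the claim follows from uniform convergence on the focused task. □

*Proof of Proposition 2.* We can write
$$\ell(y,a)=\tfrac12\big(\ell(1,a)+\ell(-1,a)\big)-\tfrac c2\,ya .$$
Conditioning on $x$ and using $\mu_0\le K\mu_t$ gives
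$$\sigma^2(h,h')\ge\frac{c^2v}{4K}\cdot\frac1T\sum_{t=1}^T\|h_t-h_t'\|_{L_2(\mu_0)}^2.\tag{14}$$
For a real function $u$, let $\ell_u$ be the loss of $u$ after clipping it to $[-1,1]$. When $b=1$,
$$\|\ell_u-\ell_{u'}\|\le L\|u-u'\|_{L_2(\mu_0)}.\tag{15}$$

In model (a), write $\bar h=T^{-1}\sum_{t\ge1}h_t$, and let
$$F_{h'}=\{\ell_{\bar h'+h_0-\bar h}:h\in\mathcal H\}.$$
The functions $h_0-\bar h$ lie in the fixed $k$-dimensional space and have $L_2(\mu_0)$ norm at most $2$. By (15), the element indexed by $h$ is within $L\|\bar h-\bar h'\|_{L_2(\mu_0)}$ of the focused loss of $h$.

In model (b), first restrict $\mathcal H$ to the hypotheses that satisfy the condition on $\alpha$. This does not increase $\gamma$. A minimizer that lies in the restricted class also minimizes over it. Let
$$F_{h'}=\{\ell_{\sum_t\alpha_th_t'}:\|\alpha\|_2^2\le\rho/T\}.$$
The functions $\sum_t\alpha_th_t'$ lie in a ball of radius $\sqrt\rho$ in a space of dimension at most $k$. If $h_0=\sum_t\alpha_th_t$, the same $\alpha$ gives an element of $F_{h'}$ within $L\|\sum_t\alpha_t(h_t-h_t')\|_{L_2(\mu_0)}$ of the focused loss of $h$.

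In both models, Cauchy–Schwarz and (14) prove Assumption 1(i) with
$$\epsilon=0,\qquad r^2=\max\{1,\,4L^2K\rho/(c^2v)\}.$$
Volumetric covering gives $e_s\le CL\sqrt\rho\,2^{-2^s/k}$, so $D\le CL\sqrt{\rho k}$. If $k=0$, then $D=0$. Now (4) and (7) prove (5).

Under the additional tail hypothesis, (15) holds for $b=0$ with $2LK$ in place of $L$. The same argument therefore verifies Assumption 1 with $b=0$.

Cover the focused predictors in $L_2(\mu_0)$ at radius $1/(2d)$. This gives $\kappa=d\log(4d)$. By Dudley's bound we may take
$$\psi\le\frac{C'}{\sqrt n}\int_0^{1/d}\sqrt{d\log(4/s)}\,ds\le\frac{C''}{\sqrt n},$$
where $C''$ depends only on $L$ and $K$. The last assertion follows from (3). □

### 4.5 Proof of Proposition 3

Put $M=N+n$. We give two problems and choose the one with the larger lower bound.

In the first problem, all tasks have uniform features on $d$ points and independent uniform labels. The class consists of all classifiers on these points. Let $\hat h$ take the majority label at each point, with ties resolved as $+1$.

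If $Y_x$ is the sum of the labels observed at $x$, the gap of $\hat h$ on the pooled sample is $\sum_x|Y_x|/(2M)$. We have $EY_x^2=M/d\ge1$ and $EY_x^4\le4(M/d)^2$. By Hölder's inequality,
$$E|Y_x|\ge\frac{(EY_x^2)^{3/2}}{(EY_x^4)^{1/2}}\ge\frac12\sqrt{\frac Md}.$$
The examples are exchangeable and $\hat h$ is symmetric in them. Thus the expected focused gap equals the expected pooled gap, which is at least $\frac14\sqrt{d/M}$.

In the second problem, all tasks have uniform features on $M^2$ points. The focused label is always $+1$, and all other labels are $-1$. The class consists of the classifiers that are positive on at most $d$ points. Its VC-dimension is $d$.

With probability at least $1/2$, the $M$ sampled points are distinct. Every minimizer is then positive on exactly $d$ focused examples. Its focused training error is $1-d/n$, and its focused test error is $1-d/M^2$. Since $M^2\ge2n$, the gap is at least $d/(2n)$. Hence $E|\operatorname{gap}(\hat h)|\ge d/(4n)$. □

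## 5 Conclusions

Other tasks can regularize a focused task without convexity. For bounded losses and independent examples, their sampling noise limits the complexity of the near-minimizers. Under a reconstruction assumption, and with enough auxiliary examples, this transfers average generalization bounds to an individual task. For a shared VC classifier and a common feature distribution, the term $\sqrt{d/n}$ becomes $\sqrt{d/N}+d/n$ up to a logarithm, and both parts are necessary when $N\ge n$.

Two questions remain open. The first is whether the logarithm in Proposition 1 can be removed. The second is whether a similar result holds for gradient methods that stop far from a global minimum.
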